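# Adaptive Nonparametric Bayesian Inference using Overparameterized Residual Networks with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks are usually overparameterized and have independent Gaussian priors on their weights. Known adaptive contraction rates do not cover this choice: they need sparsity priors, heavy tails, or a hyperprior on the architecture. We prove that independent Gaussian weights suffice for residual networks whose blocks have polylogarithmic depth. In regression and classification, the posterior adapts to Besov smoothness, intrinsic dimension and compositional structure, at rates that match the known minimax rates for regression up to logarithms. For smoothness and intrinsic dimension, this holds for the ordinary posterior of a single infinite network whose prior does not even depend on the sample size. Conversely, when the blocks are too shallow for their number, the posterior is no better than a linear estimator.

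## 1 Introduction

Bayesian neural networks are a standard way to attach uncertainty to deep learning (Neal, 1996; Blundell et al., 2015). The usual recipe fixes a network with more weights than observations, gives each weight an independent centered Gaussian prior, and approximates the posterior.

Statistical theory judges such a method by how fast the posterior contracts around the truth, and by whether it attains the best rate without being told the smoothness or structure of the target. Polson and Ročková (2018) proved such adaptivity for spike-and-slab priors. Kong and Kim (2025) allowed Gaussian weights, but their width is either matched to the smoothness or given a prior. Castillo and Egels (2025) obtained adaptivity in a fixed overparameterized network, using heavy-tailed weights. None of these results covers the usual recipe. There is also a reason to doubt it: wide Gaussian networks approach Gaussian processes (Neal, 1996; Hron et al., 2020), which are polynomially suboptimal on inhomogeneous Besov classes and on compositions (Agapiou and Wang, 2024; Giordano et al., 2022). This leaves the following question.

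> Can an overparameterized network with independent Gaussian weights, and no hyperprior, have an adaptive and nearly minimax posterior?

### 1.1 Main Results

We answer yes, using an idea from the study of weight decay by Zhang et al. (2023). They observed that an $L$-layer ReLU block of squared weight norm $B$ has Lipschitz constant at most $(B/L)^{L/2}$. Under a total norm budget, almost all blocks of a residual network are therefore small. Skip connections allow these to be deleted, so the covering number counts only the large blocks.

Weight decay describes the mode of a Gaussian-prior posterior, and two obstacles separate the mode from the posterior. (1) A Gaussian draw violates their norm budget, because every block contributes to its squared norm. (2) It is not enough that one good network exists. Good networks must have large prior mass, and we cannot afford to constrain every weight.

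For (1), we separate small and large blocks one at a time, and let the prior probability of a large block replace the norm budget. For (2), we leave the unused blocks at their prior distribution, which costs nothing. We obtain the following.

- There is one network with infinitely many parallel blocks and independent Gaussian weights whose **ordinary posterior** adapts to Besov smoothness and intrinsic dimension. Its prior does not depend on the sample size $n$.
- With i.i.d. $N(0,1/\text{fan-in})$ weights, finite overparameterized ResNeXts have ordinary posteriors that also adapt to compositional structure.
- Tempered posteriors and their mean-field Gaussian approximations attain all these rates, even on one fixed ResNet of infinite depth.
- With $T$ parallel blocks of depth $L$, optimality fails once $T\ge n^{13L}$. For polylogarithmic $L\gtrsim\log n$, the threshold $\log T\asymp L\log n$ has the right order.

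To our knowledge, these are the first adaptive contraction rates for overparameterized networks with independent Gaussian weights and no hyperprior.

### 1.2 Related Works

The closest work is that of Agapiou, Castillo and Egels (2026). They note that depth gives Gaussian networks heavy-tailed outputs (Vladimirova et al., 2019). With this motivation, they prove adaptivity for series and shallow networks with $p$-exponential coefficients as $p\to0$. The suggestion that depth may help adaptation is theirs, but their adaptive priors are not Gaussian. Nguyen et al. (2026) obtain a prior independent of $n$, using a random width and a tempered posterior.

The block sparsity of Zhang et al. (2023) extends that of Zhang and Wang (2023) for parallel networks. Neither paper studies posteriors. We also use the propagation of second moments through random networks (Hanin and Rolnick, 2018) and the dying of narrow ReLU layers (Lu et al., 2020). The general posterior inequalities are essentially those of Walker (2004), Zhang (2006) and Alquier and Ridgway (2020). The spline constructions follow Yarotsky (2017) and Suzuki (2019).

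**Roadmap.** Section 2 fixes notation and Section 3 states the results. Section 4 gives the main arguments, and Section 5 discusses their limits. The appendices complete the proofs.

## 2 Preliminaries

Throughout, $\sigma(z)=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 Besov functions

For $1\le p\le\infty$, the space $B^\alpha_{p,\infty}([0,1]^d)$ has norm $\|g\|_{L^p}+\sup_{u>0}u^{-\alpha}\omega(g,u)_p$, where $\omega$ is the $L^p$ modulus of smoothness of order $\lfloor\alpha\rfloor+1$. It contains the Besov spaces with every other third index, and for $p=\infty$ it contains the Hölder class of order $\alpha$.

The B-spline of degree $m$ is
$$\psi(z)=\frac1{m!}\sum_{v=0}^{m+1}(-1)^v\binom{m+1}{v}\sigma(z-v)^m .$$
It is nonnegative and vanishes outside $(0,m+1)$, and its integer translates sum to one. Put $\psi_{j,s}(x)=\prod_i\psi(2^jx_i-s_i)$.

**Proposition 1** (DeVore and Popov, 1988; Dũng, 2011). *Let $\alpha>d/p$, and let $m>\alpha+1$ be odd. Every continuous $g\in B^\alpha_{p,\infty}([0,1]^d)$ has a uniformly convergent expansion*
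$$g=\sum_{j\ge0}\ \sum_{s\in\{-m,\dots,2^j\}^d}c_{j,s}\psi_{j,s},\qquad \|(c_{j,s})_s\|_{\ell^p}\le C\,2^{-j(\alpha-d/p)}\|g\|_{B^\alpha_{p,\infty}} .$$

### 2.2 Architecture and prior

The network has blocks $t=1,\dots,T$, with $T\le\infty$, grouped into consecutive stages $I_1,I_2,\dots$. Block $t$ has width $w_t$ and depth $L_t\ge2$:
$$f_t(h)=W_{t,L_t}\,\sigma\big(W_{t,L_t-1}\cdots\sigma(W_{t,1}h)\big),\qquad W_{t,l}\in\mathbb R^{w_t\times w_t}.$$
It reads and writes the first $w_t$ coordinates of a state $h\in\ell^2$. For $x\in[0,1]^D$, set
$$h_0=(0,1,x,0,0,\dots),\qquad h_j=h_{j-1}+\sum_{t\in I_j}f_t(h_{j-1}).$$
The output $f_\theta(x)$ is the first coordinate of the final state, where $\theta=(\theta_t)_t$ collects the weights.

Under the prior $\Pi$, all weights are independent, and those of block $t$ are $N(0,\kappa_t/w_t)$ with $0<\kappa_t<2$. Write $\rho_t=(\kappa_t/2)^{L_t/2}$.

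**Lemma 1.** *For every fixed $h$,*
$$\mathbb E_\Pi\|f_t(h)\|^2\le2\rho_t^2\|h\|^2,\qquad \Pi\big(f_t(h)\ne0\big)\le(1-2^{-w_t})^{L_t-1}.$$

*Proof.* Given a layer input $z\neq0$, the preactivations are i.i.d. $N(0,\kappa_t\|z\|^2/w_t)$. A hidden layer thus multiplies the expected squared norm by $\kappa_t/2$, and outputs zero with probability $2^{-w_t}$. The last layer multiplies it by $\kappa_t$. ∎

If $\sum_t\rho_t<\infty$, Lemma 1 and Minkowski's inequality show that the updates are almost surely absolutely summable at each $x$. This defines infinite networks, and we put $f_\theta(x)=0$ on the exceptional set.

We study three architectures.

- **(Wide)** One stage of infinitely many blocks, with $w_t=\lceil\log(t+2)\rceil$, $L_t=w_t^2$ and $\kappa_t=w_t^{-4}$.
- **(Deep)** Infinitely many stages of one block each, with the same $w_t,L_t$ and with $\kappa_t=1$.
- **(Unif)** $N$ stages of $M$ blocks each, with common $w,L,\kappa$, and $T=MN<\infty$. This is a ResNeXt with dense layers and i.i.d. weights.

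The first two have no tuning parameter.

### 2.3 Small reference networks

**Definition 1.** An *atom* is a block whose matrices have operator norm at most $2$. A *$(k,q,\ell)$-program* consists of at most $k$ atoms of depth at most $\ell$, divided into $q$ levels. No atom reads a coordinate written by an atom of its own level. Starting from $h_0$, the program applies, level by level, the identity plus the sum of the atoms of that level. Its output is the first coordinate.

A finite set $S$ of blocks *hosts* the program if the atoms can be assigned to distinct blocks of $S$, each at least as wide and as deep as its atom, with lower levels in strictly earlier stages.

## 3 Theory

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim\mu$ on $[0,1]^D$. In regression, $Y\mid X\sim N(f_0(X),1)$. In classification, $Y\in\{0,1\}$ has log-odds $f_0(X)$. Let $p_f$ be the density of one observation under $f$.

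**Assumption 1.** We have $\|f_0\|_\infty\le F$, and one of the following holds.

**(A)** $f_0=g_q\circ\dots\circ g_1$, where $g_i$ maps $[0,1]^{D_{i-1}}$ to $[0,1]^{D_i}$, except that $g_q$ is real valued. Here $D_0=D$ and $D_q=1$. Each coordinate of $g_i$ is a continuous function of $d_i$ of its arguments, with norm at most $F$ in $B^{\alpha_i}_{p_i,\infty}([0,1]^{d_i})$, where $\alpha_i>d_i/p_i$. For $i\ge2$ it is also Hölder continuous with exponent $\nu_i\in(0,1]$ and constant $F$. Put
$$r=\min_i\frac{\alpha_i}{d_i}\prod_{l>i}\nu_l .$$

**(B)** $f_0$ is continuous with norm at most $F$ in $B^\alpha_{\infty,\infty}([0,1]^D)$. For some $d>0$ and every $\delta\le1$, the support of $\mu$ can be covered by $F\delta^{-d}$ cubes of side $\delta$. Put $r=\alpha/d$, $q=1$, $D_0=D$ and $D_1=1$.

Case (A) with $q=1$ is a Besov ball, and (B) includes data on a compact smooth $d$-dimensional submanifold. Below, $C,c,C_0$ and the meaning of "large $n$" depend only on the parameters of Assumption 1, and on $\beta$ when it appears. Put $w_0=D_0+\dots+D_q+11$.

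For $0<\beta\le1$, define
$$\Pi_{n,\beta}(d\theta)\propto\prod_{i=1}^np_{f_\theta}(X_i,Y_i)^\beta\,\Pi(d\theta).$$
The ordinary posterior is $\Pi_{n,1}$. Among all laws $Q$, the measure $\Pi_{n,\beta}$ minimizes
$$-\beta\,\mathbb E_Q\sum_i\log p_{f_\theta}(X_i,Y_i)+\mathrm{KL}(Q\|\Pi).\tag{1}$$
A *mean-field posterior* is a product Gaussian law, chosen measurably, that minimizes (1) among such laws to within an additive $1$.

The error of a data-dependent law $\hat Q$ is
$$\mathcal E(\hat Q)=\mathbb E\int\Delta^2(f_\theta,f_0)\,\hat Q(d\theta),\qquad\Delta^2(f,g)=\int\min\{1,(f-g)^2\}\,d\mu .$$
A bound on $\mathcal E$ gives a contraction rate by Markov's inequality. Up to the factor $\max\{1,4F^2\}$, it also bounds the squared $L^2(\mu)$ risk of a draw clipped to $[-F,F]$, and hence that of the mean of such draws. The model itself involves no clipping.

### 3.1 Approximation theory

We approximate a program by a distribution over networks and pay only for the blocks in $S$.

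**Theorem 1.** *Let $S$ host a $(k,q,\ell)$-program with output $g$, and let $0<\varepsilon<1$. Put $\Lambda=(1+k2^\ell)^q$ and $P_S=\sum_{t\in S}L_tw_t^2$. Suppose that*
$$\sum_{t\notin S}\rho_t\le\frac{\varepsilon}{8\Lambda^2}.\tag{2}$$
*Then there is a product Gaussian law $Q$, equal to the prior outside $S$, such that*
$$\sup_x\mathbb E_Q|f_\theta(x)-g(x)|^2\le(D+1)\varepsilon^2,\qquad 
\mathrm{KL}(Q\|\Pi)\le P_S\Big(\frac2{\min_{t\in S}\kappa_t}+\log\frac{12\Lambda^3P_S}{\varepsilon}\Big).$$

The number of other blocks enters only through (2), where each is discounted exponentially in its depth.

### 3.2 Estimation theory

**Assumption 2.** One of the following holds, and $\lambda_n$ is defined accordingly.

- The architecture is (Wide) and $q=1$. Put $\lambda_n=\log^8n$.
- The architecture is (Deep). Put $\lambda_n=\log^5n$.
- The architecture is (Unif), with $T\ge n$, $N\ge q$, $w_0\le w\le n$ and
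$$C_0\log n\le L\le n,\qquad(\kappa/2)^{L/2}\le(nT)^{-C_0},\tag{3}$$
where $C_0\ge8$ is a sufficiently large constant. Put $\lambda_n=Lw^2(\log n+1/\kappa)$.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for large $n$.*

*(a) For (Wide), the ordinary posterior satisfies*
$$\mathcal E(\Pi_{n,1})\le C\lambda_n\,n^{-\frac{2r}{2r+1}}.$$

*(b) For (Unif), if $N=1$ or $L\ge2^{w+4}\log(nT)$, the ordinary posterior satisfies*
$$\mathcal E(\Pi_{n,1})\le CNL^2w^2\lambda_n\,n^{-\frac{2r}{2r+1}}.$$

*(c) For all three architectures and each fixed $\beta<1$, let $\hat Q$ be $\Pi_{n,\beta}$ or a mean-field posterior. Then*
$$\mathcal E(\hat Q)\le C\lambda_n\,n^{-\frac{2r}{2r+1}}.$$

Some lower bound on the depth of the blocks is necessary.

**Theorem 3.** *Consider regression with $\mu$ uniform on $[0,1]$, and fix $\alpha>1$ and $0<\beta\le1$. Take (Unif) with $N=1$ and $w\ge3$, and allow any $\kappa>0$ for which $V:=\sup_x\mathbb E_\Pi f_\theta(x)^2\le n$. If $T\ge n^{13L}$, then for large $n$,*
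$$\sup_{\|f_0\|_{B^\alpha_{1,\infty}}\le1}\mathcal E(\Pi_{n,\beta})\ge c\,n^{-\frac{2\alpha-1}{2\alpha}} .$$

This is polynomially slower than $n^{-2\alpha/(2\alpha+1)}$. The two theorems have several consequences.

- **The exponent is optimal.** In regression, $n^{-2r/(2r+1)}$ is a minimax lower bound for Besov balls (Donoho and Johnstone, 1998; Suzuki, 2019). The same is true for Hölder compositions with $\nu_i=\min\{\alpha_i,1\}$ and $d_i\le\min_{l<i}D_l$ (Schmidt-Hieber, 2020), and for Hölder functions on $d$-dimensional supports (Nakada and Imaizumi, 2020).

- **Extra blocks are almost free.** For $\kappa=1$, condition (3) holds with $L\asymp\log(nT)$. The bounds then depend on the number of parallel blocks only through its logarithm.

- **The depth threshold has the right order.** Take $N=1$, fixed $w$, polylogarithmic $L\ge C_0\log n$, and $\kappa=n^{-\epsilon}$. Then (3) holds whenever $nT\le n^{\epsilon L/(2C_0)}$, and Theorem 2(b) loses only $n^\epsilon$ and logarithms. For $T\ge n^{13L}$, Theorem 3 forces the loss of a fixed power.

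- **A Gaussian limit of the prior does not prevent optimality.** Take $N=D=1$, $L=\lceil C_0\log n\rceil$, $T=32^L$, and a constant $\kappa$ small enough for (3). Given the hidden layers, $f_\theta/\sqrt V$ is Gaussian. By (8) below, its covariance fluctuates by at most $4^L/\sqrt T\to0$. Its finite-dimensional marginals are therefore asymptotically Gaussian, yet Theorem 2(b) applies.

One choice of i.i.d. prior handles every class in Assumption 1 at once.

**Corollary 1.** *Take (Unif) with $\kappa=1$, $w=N=\lceil\log_2\log n\rceil$, $L=\lceil\log^3n\rceil$ and $n\le M\le n^A$, where $A$ is fixed. Under Assumption 1, for all sufficiently large $n$,*
$$\mathcal E(\Pi_{n,1})\le C\,n^{-\frac{2r}{2r+1}}\log^{11}n .$$

Indeed, all conditions of Theorem 2(b) eventually hold, and $NL^3w^4\log n\le C\log^{11}n$.

## 4 Proof overview

### 4.1 Approximation error

Define
$$R_n(Q)=\mathbb E_Q\|f_\theta-f_0\|_{L^2(\mu)}^2+\frac{\mathrm{KL}(Q\|\Pi)}n .$$
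We construct a product Gaussian law with
$$R_n(Q)\le C\lambda_nn^{-2r/(2r+1)}.\tag{4}$$

**Step 1: Replace the target by a program.** Appendix A.1 proves the following.

**Proposition 2.** *Under Assumption 1, for every large $k$ there is a $(k,q,C\log k)$-program, with atoms of width $w_0$, whose output is within $Ck^{-r}$ of $f_0$ on the support of $\mu$.*

Take $k=\lceil n^{1/(2r+1)}\rceil$ and $\varepsilon=n^{-1/2}$. Then $\ell\le C\log n$ and $\Lambda\le n^C$.

**Step 2: Choose the host blocks.** In (Unif), take $q$ consecutive groups of $\lfloor N/q\rfloor$ stages. Each group has at least $T/(2q)\ge k$ blocks, so some set $S$ of $k$ blocks hosts the program. Here $P_S=kLw^2\le n^4$.

In (Wide) and (Deep), take $S=\{1,\dots,2k\}$, and place the atoms in blocks $k+1,\dots,2k$ in order of level. These blocks have width at least $\log k\ge w_0$ and depth at least $\log^2k\ge\ell$. Here $P_S\le Ck\log^4n$.

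**Step 3: Check that the other blocks are negligible.** In (Unif), condition (3) bounds the sum in (2) by $n^{-C_0}$. In the infinite architectures, the sum is at most $\sum_{t>2k}2^{-(\log t)^2/2}$, which decays faster than every power of $k$. Hence (2) holds.

**Step 4: Apply Theorem 1.** It gives
$$R_n(Q)\le Ck^{-2r}+\frac{CP_S}n\Big(\log n+\frac1{\min_{t\in S}\kappa_t}\Big).$$
In (Wide), $1/\kappa_t\le C\log^4n$ on $S$. This proves (4) in all three cases.

### 4.2 Estimation error

**Lemma 2.** *Let $Q$ be a fixed product Gaussian law.*

*(a) For $\beta<1$, let $\hat Q$ be $\Pi_{n,\beta}$ or a mean-field posterior. Then $\mathcal E(\hat Q)\le C(R_n(Q)+1/n)$.*

*(b) Let $\mathcal A$ be a countable measurable partition of a set of prior probability one. Suppose that $\Delta(f_\theta,f_{\theta'})\le\epsilon$ within each cell. Then for $0<\gamma\le1/2$,*
$$\mathcal E(\Pi_{n,1})\le C\epsilon^2+\frac C\gamma\Big(R_n(Q)+\frac1n\log\sum_{A\in\mathcal A}\Pi(A)^{1-\gamma}\Big).$$

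The proof is in Appendix B.1. Part (a) and (4) give Theorem 2(c). For ordinary posteriors, we need partitions that ignore the weights of small blocks.

**Lemma 3.** *For (Wide) and large $n$, there is such a partition with $\epsilon\le C/n$ and*
$$\log\sum_A\Pi(A)^{1/2}\le Ce^{2\sqrt{\log n}}\log^4n .$$

*Proof.* Fix a block $t$ and write $w=w_t$, $L=w^2$. It has $w^4$ weights of variance $w^{-5}$. For integers $b\ge1$, define the shells
$$\Theta_b=\{(b-1)w/2\le\|\theta_t\|<bw/2\}.$$
Since $\mathbb E\exp(w^5\|\theta_t\|^2/4)=2^{w^4/2}$,
$$\Pi(\Theta_b)\le2^{w^4/2}e^{-(b-1)^2w^7/16}.$$
Call the block *small* if $\theta_t\in\Theta_1$. By the arithmetic–geometric mean inequality, a small block satisfies
$$\|f_t(h)\|\le(\|\theta_t\|^2/L)^{L/2}\|h\|\le2^{-L}\|h\| .$$

On $\Theta_b$, the map $\theta_t\mapsto f_t(h)$ is Lipschitz with constant $L(bw)^{L-1}\|h\|$. By the volume bound for covering a ball, $\Theta_b$ can be cut into at most $(3nL(2bw)^L)^{w^4}$ cells, on each of which $f_t(h)$ varies by at most $2^{-L}\|h\|/n$. By Cauchy–Schwarz, the square roots of their probabilities sum to at most
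$$\exp\big(Cw^4\log n+Cw^6\log(2bw)-(b-1)^2w^7/32\big).\tag{5}$$

Call $t$ *late* if $L_t\ge2\log_2n$. For a late block, keep $\Theta_1$ as one cell and cut the other shells. For the remaining blocks, cut every shell.

If $t$ is late and $n$ is large, the sum of (5) over $b\ge2$ is at most $e^{-w_t^2}$. This is summable in $t$, so almost surely all but finitely many blocks are small. At most $e^{2\sqrt{\log n}}$ blocks are not late. Each of them has $w\le2\sqrt{\log n}$, so its sum of (5) over $b\ge1$ is at most $\exp(C\log^4n)$.

Let $\mathcal A$ consist of the products of these cells in which all but finitely many factors are the small cell. Then
$$\sum_A\Pi(A)^{1/2}\le\exp\big(Ce^{2\sqrt{\log n}}\log^4n\big)\prod_t\big(1+e^{-w_t^2}\big).$$
Within a product cell, the output varies by at most
$$\|h_0\|\Big(\frac1n\sum_t2^{-L_t}+2\sum_{t\text{ late}}2^{-L_t}\Big)\le\frac Cn,$$
because $2^{-L_t}\le2^{-L_t/2}/n$ for late $t$. ∎

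**Lemma 4.** *Under the conditions of Theorem 2(b), suppose that $N\le n$, and put $\gamma=1/(4NL^2w^2)$. There is a partition with $\epsilon\le4/\sqrt n$ and $\sum_A\Pi(A)^{1-\gamma}\le C$.*

The proof is in Appendix B.2. The bound in Lemma 3 is $n^{o(1)}$, so Lemma 2(b) with $\gamma=1/2$ and (4) give Theorem 2(a). In the same way, Lemma 4 gives Theorem 2(b), which is trivial if $N>n$ because $\mathcal E\le1$.

**Remark 1.** Depth gives the prior the two properties for which spike-and-slab priors are normally used. A typical block has almost no effect, and making it compute a prescribed atom costs only a polylogarithmic amount of relative entropy.

## 5 Discussions

Independent Gaussian weights are compatible with both overparameterization and adaptivity, provided that the network has deep, narrow residual blocks. Our blocks are deeper than those used in practice, and we make no claim about networks without skip connections. The logarithmic factors are not optimized, and we do not address the cost of sampling or of minimizing (1).

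For (Deep) we treat only $\beta<1$. The obstacle at $\beta=1$ is that a large block can amplify the small blocks before it. Theorem 2(b) avoids this for $N\ge2$ by using the exact vanishing of ReLU blocks, which is the source of the factor $2^w$. We do not know whether the ordinary posterior of (Deep) attains the same rates.

## A Proof of the approximation theory

### A.1 Proof of Proposition 2

**Sparse spline sums.** Let $g$ be as in Proposition 1, with norm at most $F$, and put $a=\alpha-d/p>0$. Choose $j_0$ with $2^{j_0d}\le k<2^{(j_0+1)d}$, and let $J=\lceil\frac{\alpha}{da}\log_2k\rceil$. Keep all terms with $j\le j_0$. For $j_0<j\le J$, keep the $\lceil k/(j-j_0)^2\rceil$ coefficients of largest modulus. This leaves $O(k)$ terms with bounded coefficients.

A discarded coefficient at scale $j\le J$ has modulus at most $C(j-j_0)^2k^{-1/p}2^{-ja}$. The splines of one scale sum to at most one, so the uniform error is at most
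$$Ck^{-1/p}2^{-j_0a}+C2^{-Ja}\le Ck^{-\alpha/d}.$$

In case (B), apply Proposition 1 in dimension $D$, and define $j_0$ using the intrinsic dimension $d$. Keep the splines with $j\le j_0$ whose supports meet that of $\mu$. There are $O(2^{jd})$ of them at scale $j$, hence $O(k)$ in total. The error on the support is $O(2^{-j_0\alpha})=O(k^{-\alpha/d})$.

**One atom for each spline.** Let $z$ consist of $e$ state coordinates, and let $\bar z$ be its clipping to $[0,1]^e$. We approximate $c_{j,s}\psi_{j,s}(\bar z)$ within $\delta\le1/2$, using depth $C(j+\log(1/\delta))$ and $e+11$ neurons per hidden layer.

Regard these neurons as nonnegative registers, which a ReLU layer can copy. One register holds the constant $1$ and supplies biases. Clipping is done in place by $y\mapsto\sigma(1-\sigma(1-\sigma(y)))$.

Put $\tau(y)=2y-4\sigma(y-1/2)$. On $[0,1]$, the function $y-\sum_{i=1}^u4^{-i}\tau^{\circ i}(y)$ is nonnegative and within $4^{-u}$ of $y^2$ (Yarotsky, 2017, proof of Proposition 2). It takes three registers and $O(u)$ layers to compute. By the identity
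$$yy'=\big((y+y')/2\big)^2-\big(|y-y'|/2\big)^2,$$
six scratch registers suffice to multiply two numbers in $[0,1]$ with error $O(4^{-u})$. We clip every product to $[0,1]$.

Replace $\bar z_i$ by the clipping $y_i$ of $(2^j\bar z_i-s_i)/(m+1)$. To do so, compute $\sigma(\bar z_i-2^{-j}s_i)$, double it $j$ times, divide, and clip. Then
$$\psi(2^j\bar z_i-s_i)=\sum_{v=0}^ma_v\,\sigma\Big(y_i-\frac v{m+1}\Big)^m,$$
where the $a_v$ depend only on $m$. Evaluate this sum with four more registers, holding the base, the running power, and the positive and negative partial sums. Overwrite $y_i$ with the clipped result. Finally multiply the $e$ results, and let the last matrix apply $c_{j,s}$ and write to the desired coordinate.

The number of multiplications is bounded, so the error is $O(4^{-u})$. Take $u\asymp\log(1/\delta)$. All matrices have norm at most $2^b$ for a constant integer $b$. Divide each by $2^b$, and for each insert $b$ hidden layers $2I$ before the last matrix. By homogeneity the function is unchanged, and it is now an atom.

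**Assembling the levels.** Reserve $D_i$ fresh coordinates for $g_i$, using the first coordinate for $g_q$. Level $i$ holds the atoms for all coordinates of $g_i$, each with accuracy $k^{-1-\alpha_i/d_i}$. They read only the constant and the coordinates of level $i-1$, where level $0$ is the input. Width $w_0$ and depth $C\log k$ suffice.

Clipping does not increase the distance to a point of the unit cube. The uniform errors therefore obey
$$\mathrm{err}_1\le Ck^{-\alpha_1/d_1},\qquad \mathrm{err}_i\le Ck^{-\alpha_i/d_i}+C\,\mathrm{err}_{i-1}^{\nu_i}.$$
Thus $\mathrm{err}_q\le Ck^{-r}$. Case (B) is the same with one level. We used $O(k)$ atoms, and rescaling $k$ by a constant completes the proof. ∎

### A.2 Proof of Theorem 1

**The reference network.** Embed each atom in its block by padding with zeros and inserting identity layers before its last matrix. Set all other weights to zero. Write $W^*_{t,l}$, $f_t^*$ and $h_j^*$ for the resulting weights, blocks and states, and $G_j$ for the map of stage $j$.

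Atoms of one level do not read one another's outputs, so applying them in succession equals applying their sum. This network therefore computes $g$. For the same reason, any run of consecutive stages is a composition of at most $q$ maps, each $(1+k2^\ell)$-Lipschitz. Every such run is thus $\Lambda$-Lipschitz and fixes zero.

**The law $Q$.** Put $s=\varepsilon/(12\Lambda^3P_S)$. For $t\in S$, add independent $N(0,s^2\kappa_t/w_t)$ noise to the reference weights. For $t\notin S$, use the prior. Since $\|W^*_{t,l}\|_{\mathrm F}^2\le4w_t$, each matrix in $S$ contributes at most $w_t^2(\log(1/s)+2/\kappa_t)$ to $\mathrm{KL}(Q\|\Pi)$. This proves the second bound.

**Error of one block.** Write $\|Z\|_Q=(\mathbb E_Q\|Z\|^2)^{1/2}$. Fix $h$ and $t\in S$. Choose $b_l\in\{1,2\}$ with $\|W^*_{t,l}\|\le b_l$, where at most $\ell$ of the $b_l$ equal $2$. Put $B_l=b_1\cdots b_l\|h\|$, and let $u_l$ be the $\|\cdot\|_Q$ error after layer $l$. Independence of the layers gives
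$$u_l\le b_lu_{l-1}+\sqrt2\,s\,(u_{l-1}+B_{l-1}).$$
Hence $u_l+B_l\le b_l(1+\sqrt2s)(u_{l-1}+B_{l-1})$, and
$$\|f_t(h)-f_t^*(h)\|_Q\le2^\ell\big((1+\sqrt2s)^{L_t}-1\big)\|h\|\le e_t\|h\|,\qquad e_t:=3\Lambda sL_t .$$
For $t\notin S$, Lemma 1 gives the bound $e_t\|h\|$ with $e_t=\sqrt2\rho_t$. By (2) and the choice of $s$, we have $\sum_te_t\le\varepsilon/(2\Lambda^2)$.

**Error of the network.** We have the telescoping identity
$$h_j-h_j^*=\sum_{i\le j}\big[G_j\circ\dots\circ G_{i+1}(h_i)-G_j\circ\dots\circ G_{i+1}(G_i(h_{i-1}))\big].$$
The state $h_{i-1}$ is independent of the weights in stage $i$, so
$$\|h_j-h_j^*\|_Q\le\Lambda\sum_{i\le j}\sum_{t\in I_i}e_t\,\|h_{i-1}\|_Q .$$
If all earlier errors are at most $\varepsilon\|h_0\|$, then $\|h_{i-1}\|_Q\le2\Lambda\|h_0\|$, and the right side is at most $\varepsilon\|h_0\|$. By induction this bound holds for every $j$. Fatou's lemma covers infinitely many stages, and $\|h_0\|^2\le D+1$. ∎

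## B Proof of the estimation theory

### B.1 Proof of Lemma 2

Let $H^2(p,p')=1-\int\sqrt{pp'}$. In both models,
$$\mathrm{KL}(p_{f_0}\|p_f)\le\tfrac12\|f-f_0\|^2_{L^2(\mu)},\qquad H(p_f,p_g)\le\Delta(f,g),\qquad\Delta(f,f_0)\le C\,H(p_f,p_{f_0}).\tag{6}$$
Indeed, both conditional laws are exponential families whose log-partition function satisfies $0<\Psi''\le1$. This gives the first bound. The affinity between parameters $a$ and $b$ is $e^{-\Gamma}$, where
$$\Gamma=\tfrac12\Psi(a)+\tfrac12\Psi(b)-\Psi\big(\tfrac{a+b}2\big)\le(a-b)^2/8 .$$
This gives the second. For the third, $\Gamma$ increases as $a$ moves away from $b$, and $\Gamma\ge c(a-b)^2$ when $|b|\le F$ and $|a-b|\le1$.

Put $H_\theta=H(p_{f_\theta},p_{f_0})$ and $Z_\theta=\prod_i(p_{f_\theta}/p_{f_0})(X_i,Y_i)$. For any $U\ge0$ with $\mathbb EU=1$, the inequalities of Jensen and Hölder give
$$\mathbb EU^\beta\le(\mathbb EU^{1/2})^{2\min\{\beta,1-\beta\}},\qquad0<\beta<1.\tag{7}$$

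**(a)** Let $a=2\min\{\beta,1-\beta\}$. By (7), $\mathbb EZ_\theta^\beta\le e^{-anH_\theta^2}$. The Donsker–Varadhan inequality gives
$$an\,\mathbb E_{\hat Q}H_\theta^2\le\big[-\beta\,\mathbb E_{\hat Q}\log Z_\theta+\mathrm{KL}(\hat Q\|\Pi)\big]+\log\int Z_\theta^\beta e^{anH_\theta^2}\,d\Pi .$$
The last term has nonpositive expectation, by Jensen's inequality. The bracket differs from (1) by a term that does not depend on $\hat Q$. It is therefore at most its value at $Q$ plus $1$. By (6), its expectation is at most $nR_n(Q)+1$. The last inequality in (6) finishes the proof.

**(b)** Discard the cells of prior probability zero. Put $Z_A=\int_AZ_\theta\,d\Pi$ and $Z=\sum_AZ_A$, so that $\pi_A=Z_A/Z$ is the posterior mass of $A$. Let $H_A$ be the infimum of $H(\bar p,p_{f_0})$ over mixtures $\bar p$ of densities from $A$. Convexity of $H^2$ and (6) give $H_\theta\le H_A+\epsilon$ for $\theta\in A$.

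The ratio $Z_A/\Pi(A)$ is the product over $i$ of $(\bar p_i/p_{f_0})(X_i,Y_i)$. Here $\bar p_i$ is the predictive density, given the first $i-1$ observations, under the prior restricted to $A$. Each $\bar p_i$ is such a mixture, so successive conditioning gives $\mathbb E(Z_A/\Pi(A))^{1/2}\le e^{-nH_A^2}$. By (7),
$$\mathbb EZ_A^{1-\gamma}\le\Pi(A)^{1-\gamma}e^{-2\gamma nH_A^2}.$$
Jensen's inequality and $\pi_A\le\pi_A^{1-\gamma}$ yield
$$2\gamma n\sum_A\pi_AH_A^2\le\log\sum_AZ_A^{1-\gamma}e^{2\gamma nH_A^2}-(1-\gamma)\log Z .$$
The first term on the right has expectation at most $\log\sum_A\Pi(A)^{1-\gamma}$. Also $-\log Z\le-\mathbb E_Q\log Z_\theta+\mathrm{KL}(Q\|\Pi)$, whose expectation is at most $nR_n(Q)$. Now use $H_\theta^2\le2H_A^2+2\epsilon^2$ and (6). ∎

### B.2 Proof of Lemma 4

**Large blocks are rare.** Put $\eta=1/(nT)$ if $N=1$, and $\eta=0$ otherwise. For each fixed $h$,
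$$\Pi\big(\|f_t(h)\|>\eta\|h\|\big)\le(nT)^{-13}.$$
For $N=1$, this follows from the first part of Lemma 1, Markov's inequality and (3). For $N\ge2$, it follows from the second part and $L\ge2^{w+4}\log(nT)$.

Call a block $t\in I_j$ *large* if
$$\mu\big\{x:\|f_t(h_{j-1}(x))\|>\eta\|h_{j-1}(x)\|\big\}>\frac1{nT}.$$
Given the weights of blocks $1,\dots,t-1$, this has probability at most $(nT)^{-12}$, by Fubini's theorem and Markov's inequality. Hence any prescribed $s$ blocks are all large with probability at most $(nT)^{-12s}$.

**The other blocks can be deleted.** Outside a set of $\mu$-measure at most $1/n$, every block that is not large satisfies $\|f_t(h_{j-1})\|\le\eta\|h_{j-1}\|$. Consider such an input, and delete all these blocks. If $N\ge2$, no state changes, by induction over the stages. If $N=1$, the output changes by at most $T\eta\|h_0\|\le\sqrt w/n\le n^{-1/2}$. Thus deletion moves $f_\theta$ by at most $\sqrt{2/n}$ in $\Delta$.

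**Discretizing the large blocks.** The event that no block is large is one cell. For a set $S$ of $s\ge1$ blocks and an integer $b\ge1$, let $\Theta_{S,b}$ be the event that $S$ is the set of large blocks and $b-1\le\|\theta_S\|_\infty<b$. There are $sLw^2\le sn^3$ weights in $S$, each of variance at most $1$. Therefore
$$\Pi(\Theta_{S,b})\le\min\big\{(nT)^{-12s},\ 2sn^3e^{-(b-1)^2/2}\big\}.$$

On $\Theta_{S,b}$, each stage of the pruned network has Lipschitz constant at most $B=1+T(wb)^L$. Changing its weights by at most $\zeta$ each, within $[-b,b]$, changes the stage at input $h$ by at most $BL\zeta\|h\|$. The output then changes by at most $NL\zeta B^N\|h_0\|$. This is at most $1/n$ for $\zeta=n^{-4}B^{-N}$.

Cut $\Theta_{S,b}$ by a grid of side $\zeta$ in $\theta_S$. The cells have $\Delta$-diameter at most $2\sqrt{2/n}+1/n\le4/\sqrt n$. Since $2b/\zeta\le(nTb)^{4NL}$, there are at most $(nTb)^{s/\gamma}$ of them.

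**Summation.** By Hölder's inequality, these cells contribute to $\sum_A\Pi(A)^{1-\gamma}$ at most
$$(nTb)^s\,\Pi(\Theta_{S,b})^{1/2}\le(nT)^{-2s}(2sn^3)^{1/4}\,b^se^{-(b-1)^2/8}.$$
We have $b^s\le s!\,e^b$, and there are at most $T^s/s!$ choices of $S$. The total is therefore at most $1+C\sum_{s\ge1}(2sn^3)^{1/4}n^{-2s}\le C$. ∎

## C Lower bound of error

We prove Theorem 3 by comparing the posterior with a linear estimator. The final step is the classical argument against linear estimators on Besov balls (Donoho and Johnstone, 1998), adapted to our loss.

**The kernel concentrates.** Let $z_t(x)$ be the last hidden layer of block $t$. Given all hidden layers, $f_\theta$ is a centered Gaussian process with covariance
$$\hat K(x,x')=\sum_{t=1}^T\xi_t,\qquad\xi_t=\frac\kappa w\langle z_t(x),z_t(x')\rangle .$$
The $\xi_t$ are i.i.d. Put $K=\mathbb E\hat K$. As in Lemma 1, $V=2T(\kappa/w)(\kappa/2)^{L-1}$.

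For an integer $u\ge2$, we have $\|\chi_w^2/w\|_{L^u}\le\|\chi^2_1\|_{L^u}\le u$. Applying this at each hidden layer, together with Cauchy–Schwarz, gives $\|\xi_t\|_{L^u}\le(V/T)(2u)^{L-1}$. Symmetrization and Khintchine's inequality then yield
$$\|\hat K(x,x')-K(x,x')\|_{L^u(\Pi)}\le2\sqrt{uT}\,\|\xi_1\|_{L^u}\le\frac{V(2u)^L}{\sqrt T}.\tag{8}$$
For $u=n^2$ and $T\ge n^{13L}$, the right side is at most $n^{-6}$.

Let $X'\sim\mu$ be an independent test point, and condition on $X_1,\dots,X_n,X'$. Let $\mathcal G$ be the event that $|\hat K-K|\le n^{-5}$ at all pairs of these points. By Markov's inequality, $\Pi(\mathcal G^c)\le(n+1)^2n^{-n^2}$.

**The posterior is no better than a linear estimator.** Write $\hat{\mathbf K},\mathbf K$ for the kernel matrices on the design, and $\hat{\mathbf k},\mathbf k$ for the vectors of covariances with $X'$. Given the hidden layers, the posterior of $f_\theta(X')$ is Gaussian with mean
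$$\hat m=\hat{\mathbf k}^\top(\hat{\mathbf K}+\beta^{-1}I)^{-1}Y .$$
Let $m=a^\top Y$ be the same expression with $K$ in place of $\hat K$. The vector $a$ depends only on the design and $X'$.

Suppose that $\|Y\|\le n$. On $\mathcal G$, the resolvent identity gives
$$|\hat m-m|\le\big(\|\hat{\mathbf k}-\mathbf k\|+\|\mathbf k\|\,\|\hat{\mathbf K}-\mathbf K\|\big)\|Y\|\le2n^{-3/2}\le1/n .$$
The posterior density of the hidden weights with respect to their prior is proportional to
$$\det(I+\beta\hat{\mathbf K})^{-1/2}\exp\big(-\tfrac12Y^\top(\hat{\mathbf K}+\beta^{-1}I)^{-1}Y\big).$$
This is at most $1$ everywhere, and at least $(1+2n^2)^{-n/2}e^{-n^2/2}$ on $\mathcal G$. Hence $\mathcal G$ has posterior probability at least $1/2$ for large $n$.

With probability at least $1/2$, a Gaussian variable is at least as far from a given point as its mean is. Moreover, $y\mapsto\min\{1,y^2\}$ is $2$-Lipschitz, and $\mathbb P(\|Y\|>n)\le2/n$ when $\|f_0\|_\infty\le1$. For such $f_0$,
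$$\mathcal E(\Pi_{n,\beta})\ge\tfrac14\,\mathcal L(f_0)-\tfrac1n,\qquad\mathcal L(f_0):=\mathbb E\min\{1,(m-f_0(X'))^2\}.\tag{9}$$

**Linear estimators are slow.** Divide $[0,1]$ into $J=\lceil n^{1/(2\alpha)}\rceil$ equal intervals. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[1/4,3/4]$. For $b=c'J^{1-\alpha}$ with $c'$ small, the functions $\phi_j(x)=b\,\phi(Jx-j)$, $0\le j<J$, are bounded by $1$ and lie in the unit ball of $B^\alpha_{1,\infty}$.

Suppose first that $\mathbb P(\|a\|^2>J/(8n))\ge1/8$. Under $f_0=0$, the variable $m$ is conditionally $N(0,\|a\|^2)$, so $\mathcal L(0)\ge cJ/n$.

Otherwise, consider the event that $X'$ lies in the middle half of its interval and that this interval contains at most $2n/J$ design points. It has probability at least $1/4$. Its intersection with $\{\|a\|^2\le J/(8n)\}$ therefore has probability at least $1/8$. On this intersection, let $j$ index the interval of $X'$. Under $f_0=\phi_j$ we have $f_0(X')=b$, while the conditional mean of $m$ is at most $b\sqrt{2n/J}\,\|a\|\le b/2$. The conditional loss is thus at least $b^2/8$. It follows that $\sum_j\mathcal L(\phi_j)\ge b^2/64$, so some $j$ has $\mathcal L(\phi_j)\ge cJ^{1-2\alpha}$.

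Both $J/n$ and $J^{1-2\alpha}$ are of order $n^{-(2\alpha-1)/(2\alpha)}$, which dominates $1/n$. Inequality (9) completes the proof. ∎
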